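# Adaptive Group Testing on Set-Systems without Popular Items Is within One Test of the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized group testing, the contaminated set is an unknown edge of a known hypergraph $H=(V,E)$ with edges of size at most $d$. An adaptive algorithm needs at least $\lceil\log_2|E|\rceil$ tests in the worst case, and the best known general upper bound is larger by $d-1$. We show that, up to rounding, this excess is caused only by items that lie in many edges.

Given $0<\varepsilon\le1$, call an item *popular* if it lies in more than an $\eta$ fraction of the edges, for an explicit $\eta=2^{-\Theta(d\log^2(2d/\varepsilon))}$. If every edge has at most $p$ popular items, then $\lceil\log_2((1+\varepsilon)|E|)\rceil+p$ tests suffice, in the worst case and with zero error. Without popular items, the optimum is therefore within one test of the counting bound. It equals that bound unless $|E|$ is within a factor $1+\varepsilon$ of the next power of two. The same conclusions hold, with no assumption on popularity, for all sufficiently large partite set-systems and all sufficiently large graphs. For $1\le p<d$, the term $p$ is optimal up to an additive $\log_2(p+1)+2$. For large $d$, the threshold $\eta$ cannot be raised to $2^{-d}$.

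## I. Introduction

Group testing identifies a set of contaminated items through pooled tests, each of which reports whether the pool contains a contaminated item. Gonen, Langberg and Sprintson [1] study a generalized setting, in which the sets that may be contaminated are the edges of an arbitrary hypergraph $H=(V,E)$. The aim is to turn this prior knowledge into savings in the number of tests.

With unrestricted yes/no questions, $\lceil\log|E|\rceil$ questions would be necessary and sufficient. (All logarithms are binary.) Pooled tests can be weaker: the $d$-subsets of a $(d+1)$-set require $d$ tests, although there are only $d+1$ of them [1]. The known general algorithms accordingly carry an additive term of order at least $d$.

In that example every item is contaminated in nearly every scenario, which is the opposite of the situation that motivates pooling. This work asks whether the additive term is needed when no single item is likely to be contaminated, with the set-system otherwise arbitrary.

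**Contribution.** Let the edges have size at most $d$, and put $k_\varepsilon=\lceil\log((1+\varepsilon)|E|)\rceil$.

- If each edge has at most $p$ popular items, then $k_\varepsilon+p$ tests suffice (Theorem 1 and Corollary 1). The popularity threshold $\eta=2^{-\Theta(d\log^2(2d/\varepsilon))}$ depends on neither $|V|$ nor $|E|$. Edges may have different sizes and may contain one another.
- If $H$ is partite and has at least $\eta^{-d}$ edges, then $k_\varepsilon$ tests suffice whatever the degrees (Theorem 2). The same holds for every graph that is large enough in terms of $\varepsilon$ (Theorem 3).
- For $1\le p<d$, having $p$ popular items per edge can force $p-\log(p+1)$ tests beyond $\log|E|$. An excess of $d/4-\log(d+1)$ is possible even if every item lies in less than a $2^{-d}$ fraction of the edges (Claims 3 and 4). For fixed $\varepsilon$, our value of $\log(1/\eta)$ is thus optimal up to a factor $O(\log^2d)$.

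**Related works.** For edges of size exactly $d$, the algorithm of [1] uses $O(\log|E|+d\log^2d)$ tests, and that of Vorobyev [2] uses $\log|E|+2\sqrt{d\log|E|}+O(d)$. The earlier literature on edge search contains a stronger bound, $\lceil\log|E|\rceil+d-1$, due to Damaschke [3] for graphs and to Triesch [4] in general. De Bonis [5] studies algorithms with few stages. Nikpey, Sarkar and Saeedi Bidokhti [6] bound the expected number of tests under a prior on $E$.

Sharper results are known for $d=2$. Chang and Hwang [7] proved that complete bipartite graphs attain the counting bound, and conjectured that all bipartite graphs do. Juan and Chang [8] verified this when $|E|$ lies in the lower part of a range $(2^{k-1},2^k]$. Deppe and Lebedev [9] obtained the bound $k_\varepsilon$ for large complete graphs. Infinitely many complete graphs need $\lceil\log|E|\rceil+1$ tests (see [8], [10]), so our results fail with $\varepsilon=0$.

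Our proofs use three ideas from these works. From [4] we take the greedy ordering of items. From [7] we take tests whose negative outcome is a simpler instance filling half of the budget. From [1] we take the use of low-degree items to build balanced tests.

## II. Problem Formulation

Throughout, $E$ is a nonempty family of subsets of a finite set $V$, each of size at most $d$, where $d\ge1$. A test is a set $T\subseteq V$. It is *positive* on an edge $e$ if $e\cap T\ne\emptyset$, and *negative* otherwise.

**Definition 1 (adaptive complexity).** For a family $P$, let $c(P)$ be the least worst-case number of tests of a deterministic adaptive algorithm that identifies every edge of $P$. Put $\zeta(P)=2^{c(P)}$ if $P\neq\emptyset$, and $c(\emptyset)=\zeta(\emptyset)=0$.

Passing to a subfamily does not increase $c$. Fix $0<\varepsilon\le1$ and set

$$L=\lceil\log(d/\varepsilon)\rceil+10,\quad D=2^L,\quad \delta=1/D,\quad S=150d^2L^2,\quad \eta=2^{-150dL^2}.$$

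We will use $L\ge10$, $D\ge1024d/\varepsilon$, $S\le D^3/16$ and $\exp(20d\delta)\le1+\varepsilon$. We also use $\exp(-2x)\le1-x$ for $0\le x\le1/2$.

**Definition 2 (popular items, partite systems).** An item is *popular* if it lies in more than $\eta|E|$ edges. The set-system is *partite* if $V$ can be partitioned into at most $d$ parts so that every edge has exactly one item in each part.

### A. Prior upper and lower bounds

**Claim 1 (counting bound).** $c(E)\ge\lceil\log|E|\rceil$.

**Claim 2 (upper bound [3], [4]).** $c(E)\le\lceil\log|E|\rceil+d-1$.

The table compares Claim 2 with the bounds proved here.

| Set-system | Claim 2 | This work |
|---|---|---|
| At most $p$ popular items per edge | $\lceil\log\lvert E\rvert\rceil+d-1$ | $k_\varepsilon+p$ |
| No popular items | $\lceil\log\lvert E\rvert\rceil+d-1$ | $k_\varepsilon$ |
| Partite, at least $2^S$ edges | $\lceil\log\lvert E\rvert\rceil+d-1$ | $k_\varepsilon$ |
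| Sufficiently large graphs | $\lceil\log\lvert E\rvert\rceil+1$ | $k_\varepsilon$ |

## III. Adaptive Upper Bounds

An algorithm that finds the contaminated items one after another may lose a test to rounding at each item. We avoid this by leaving one low-degree item of the edge, its *handle*, unidentified until the end. Adding candidate handles to a pool adjusts the balance of a test finely. The other items only have to be determined as functions of the handle, and the main difficulty is to achieve this without revealing the handle itself.

**Theorem 1.** Let all edges of $H=(V,E)$ have size at most $d$, and let $K$ be the set of popular items. Then

$$c(E)\le\Big\lceil\log\Big((1+\varepsilon)\sum_{e\in E}2^{|e\cap K|}\Big)\Big\rceil .$$

**Corollary 1.** If every edge has at most $p$ popular items, then $c(E)\le k_\varepsilon+p$. If there are no popular items, or more generally if the sets $e\setminus K$ are distinct, then

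$$\lceil\log|E|\rceil\le c(E)\le k_\varepsilon\le\lceil\log|E|\rceil+1 .$$

The second assertion follows by applying Theorem 1 to $\{e\setminus K:e\in E\}$, which has no popular items.

**Theorem 2.** If $H$ is partite and $|E|\ge2^S$, then $c(E)\le k_\varepsilon$.

### A. Combining subproblems

We give positive weights $w(e)$ to edges. We write $w(P)$ for the total weight of $P$, and $\deg_P(v)$ for the total weight of the edges of $P$ containing $v$. Throughout, $k$ and $s$ are nonnegative integers.

A sequence $X_1,\dots,X_m$ of sets of items splits $P$ into *layers* and a *tail*. The layer $P_t$ consists of the edges that meet $X_t$ and no earlier set. The tail $Z$ consists of the edges that meet none of the sets.

We use the following elementary fact. If a non-increasing sequence of powers of two, each at most $2^a$, has sum at least $2^a$, then some initial segment has sum exactly $2^a$.

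**Lemma 1.** Suppose that $c(P_t)\le k_t$ for integers $k_1\ge\dots\ge k_m$, and that $\sum_t2^{k_t}+\zeta(Z)\le2^k$. Then $c(P)\le k$.

**Proof:** We use induction on $k$. There is nothing to prove if at most one summand is nonzero. Otherwise every summand is at most $2^{k-1}$. If $\sum_t2^{k_t}\le2^{k-1}$, test $\bigcup_tX_t$. If not, test the union of an initial segment whose terms $2^{k_t}$ sum to $2^{k-1}$. Both outcomes satisfy the hypothesis with $k-1$. ∎

The next lemma adapts the argument of Triesch [4].

**Lemma 2.** Let $V_1,\dots,V_r$ be disjoint sets, $r\ge0$, each meeting every edge of $P$, and let $x_i\in V_i$. Put $n(e)=|e|-|\{i:e\cap V_i=\{x_i\}\}|$. Then $\zeta(P)\le\sum_{e\in P}2^{n(e)}$. In particular, $\zeta(P)\le\sum_{e\in P}2^{|e|}$ for every $P$.

**Proof:** We use induction on the largest edge size, the case $|P|\le1$ being trivial. Choose items $v_1,v_2,\dots$ outside $\{x_1,\dots,x_r\}$ greedily. Among such items that lie in a remaining edge, $v_t$ maximizes $c$ of the family $P_t$ of remaining edges containing it. Then remove $P_t$. The values $c(P_t)$ are non-increasing, and the tail $Z$ can contain only the edge $\{x_1,\dots,x_r\}$.

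Delete $v_t$ from the edges of $P_t$, and discard the set $V_i$ containing $v_t$, if there is one. This lowers each $n(e)$ by one, so $\zeta(P_t)\le\sum_{e\in P_t}2^{n(e)-1}$. With $\sigma=\sum_t\zeta(P_t)+|Z|$, Lemma 1 gives

$$\zeta(P)\le2^{\lceil\log\sigma\rceil}\le2\sigma-1\le\sum_{e\in P}2^{n(e)}.\qquad∎$$

**Lemma 3.** Let a set $U$ of items be colored with $q$ colors, and let $\deg_P(u)\le\delta2^s$ for all $u\in U$. Then $U$ has a partition into monochromatic sets $X_1,\dots,X_m$ whose layers have weight at most $2^s$, with

$$m2^s\le\exp(2\delta)\,w(P\setminus Z)+q2^s .$$

**Proof:** Take the colors in turn. Add items to the current set until the next item would raise the weight of its layer above $2^s$, and then start a new set. Every layer except the last of each color has weight at least $(1-\delta)2^s$. ∎

A large tail can be cut into pieces, so its size need not be rounded up to a power of two.

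**Lemma 4.** Let $k\ge s$ and $2^s\ge D^{48d}$. Suppose that $c(P_t)\le k_t$ for integers $k_1\ge\dots\ge k_m\ge s$, where $m\ge0$. Suppose that the edges of the tail $Z$ have weights at most $D^{45d}$, and that $c(N)\le s$ for every $N\subseteq Z$ with $w(N)\le2^s$. If $\sum_t2^{k_t}+w(Z)\le(1-\delta)2^k$, then $c(P)\le k$.

**Proof:** Put $\xi_k=2dD^{45}\sum_{i=s+1}^k2^{-i/d}$. Then $\xi_k\le4d^2D^{45}2^{-s/d}\le\delta$. We prove the statement with $\xi_k$ in place of $\delta$, by induction on $k$. If $k=s$, there is either no layer, or one layer and an empty tail, and we are done.

Let $k>s$ and $a=(1-\xi_{k-1})2^{k-1}$. If $\sum_t2^{k_t}\ge2^{k-1}$, test an initial segment with sum $2^{k-1}$. Lemma 1 handles the positive outcome, and induction handles the negative one. If $\sum_t2^{k_t}<2^{k-1}$ and $w(Z)\le a$, test $\bigcup_tX_t$ and argue in the same way.

It remains to treat $w(Z)>a$. Consider any $N\subseteq Z$ with $w(N)>a$. Since $a\ge D^{45d}$, its edges cover $n\ge1$ items, and $w(N)/D^{45d}\le|N|\le(2n)^d$. Hence some item $v$ satisfies

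$$0<\deg_N(v)\le\frac{d\,w(N)}{n}\le2dD^{45}w(N)^{1-1/d}\le(\xi_k-\xi_{k-1})2^k .$$

Start from the pool $\bigcup_tX_t$, and add such items until the family $N$ of edges missing the pool has weight at most $a$. Then $w(N)\ge a-(\xi_k-\xi_{k-1})2^k$, which gives $\sum_t2^{k_t}+w(Z\setminus N)\le a$. Induction applies to both outcomes. ∎

### B. Balancing tests with a handle

A *frame* of $P$ is a list of disjoint *parts* $V_1,\dots,V_r$ such that every edge of $P$ meets every part and lies in their union. The following lemma is the core of the paper.

**Lemma 5.** Let $P$ have a frame with $r$ parts. Let $V_0$ be a set of items, possibly overlapping the parts, that meets every edge of $P$. Suppose that $w(e)\ge D^{22(|e|-r)}$ for all $e\in P$, and that $w(e)\ge D^{22d}$ whenever $|e\cap V_0|\ge2$. For $Q\subseteq P$ put

$$\|Q\|=\Big(\sum_{v\in V_0}\deg_Q(v)^2\Big)^{1/2}.$$

If $k\le S$ and $\exp(2d\delta)\,w(P)+D^{65dL}\|P\|\le2^k$, then $c(P)\le k$.

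**Proof:** The quantity $\|Q\|$ is monotone and subadditive, and it bounds $\deg_Q(v)$ for every $v\in V_0$. Put $\Gamma=D^{21}$.

An edge $e$ is *regular at $i$* if $|e\cap V_0|=|e\cap V_i|=1$. Its item in $V_0$ is then its *handle*. A *guess at $i$* is a function $x_i:V_0\to V_i$. The *price* of $e$ at $i$ is defined as follows.

- Without a guess, the price is $1$ if $e$ is regular at $i$, and $\Gamma2^{|e\cap V_i|}$ otherwise.
- With a guess, the price is $1$ if $e$ is regular at $i$ and contains $x_i(v)$, where $v$ is its handle. Otherwise it is $2^{|e\cap V_i|}$.

A weighted family has *order $j$* if there are guesses at $j+1,\dots,r$, with none at $1,\dots,j$, such that each weight is at least the product of the $r$ prices of its edge. The given family has order $r$, because $\Gamma2^n\le D^{22(n-1)}$ for $n\ge2$ and $(2\Gamma)^d\le D^{22d}$.

Put $\lambda_j=(1+2\delta)^j$ and $A_j=2D^{64Lj}$. It suffices to prove, for all families of order $j\le r$ and all $k\le S$, that

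$$\lambda_jw(P)+A_j\|P\|\le2^k\quad\Longrightarrow\quad c(P)\le k.\tag{1}$$

For $j=0$, choose items $v_1,v_2,\ldots\in V_0$ greedily as in Lemma 2, so that their layers have non-increasing values of $c$. Lemma 2 with $x_i=x_i(v_t)$ gives $\zeta(P_t)\le w(P_t)$. Lemma 1 then gives (1).

Now let $j\ge1$, assume (1) for $j-1$, and write $\lambda=\lambda_{j-1}\le2$. Fix the guesses at $j+1,\dots,r$, and let $\pi(e)$ be the product of the prices of $e$ at the indices other than $j$. From now on, *regular* means regular at $j$.

We will change some weights, always keeping $w(e)\ge\pi(e)\ge1$. Call $e$ *paid* if $w(e)\ge2^{|e\cap V_j|}\pi(e)$. A paid edge can afford any guess at $j$. Initially, each irregular edge would remain paid if its weight were divided by $\Gamma$.

*Step 1: cutting.* Let $Q$ consist either of the current edges that miss a given set $T$, or of those that meet a given set $R\subseteq V_0$. Suppose that $b\ge\lambda$, and that $c(N)\le k-1$ for every $N\subseteq Q$ with $\lambda w(N)+b\|N\|\le2^{k-1}$. Then one test separates some $N\subseteq Q$ with $c(N)\le k-1$ from all other current edges, where

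$$N=Q\qquad\text{or}\qquad\lambda w(N)\ge2^{k-1}-2b\|Q\|.\tag{2}$$

To see this, add the items of $V_0$ to $T$ one at a time, or remove the items of $R$ one at a time. This gives a chain of families decreasing from $Q$ to $\emptyset$, with steps of weight at most $\|Q\|$. Take the first member with $\lambda w(N)+b\|N\|\le2^{k-1}$.

*Step 2: few alternatives.* Call a weighted family *$i$-ready* if there are disjoint, possibly empty, sets $B_1,\dots,B_{2^i}\subseteq V_j$ such that:

- every edge meets some $B_t$;
- every irregular edge would remain paid if its weight were divided by $2^i$;
- any two unpaid edges that have the same handle and meet the same $B_t$ have the same item in $V_j$.

Put $b_i=(2S)^iA_{j-1}$. We claim that for every $i$-ready family $Q$ and every $k\le S$,

$$\lambda w(Q)+b_i\|Q\|\le2^k\quad\Longrightarrow\quad c(Q)\le k.\tag{3}$$

A $0$-ready family has order $j-1$: for each handle, guess the common item of its unpaid edges. This proves (3) for $i=0$.

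For $i\ge1$, let $Y_0$ and $Y_1$ be the unions of the first and second halves of the sets $B_t$, and put $y=b_{i-1}\|Q\|$. We show by induction on $k$ that $c(Q')\le k$ whenever $Q'\subseteq Q$ and $\lambda w(Q')+2ky\le2^k$. This implies (3). For $k=0$, the family $Q'$ has at most one edge.

Let $k\ge1$. Let $Q_0$ be the edges of $Q'$ missing $Y_1$, and $Q_1$ those missing $Y_0$. Both families are $(i-1)$-ready. If $\lambda w(Q_a)+y>2^{k-1}$ for some $a$, Step 1 separates a family $N$ with $c(N)\le k-1$ and $\lambda w(N)\ge2^{k-1}-2y$. Induction on $k$ handles the rest.

Otherwise, assume by symmetry that $w(Q_1)\le w(Q_0)$, and test $Y_1$. The negative outcome $Q_0$ is handled by (3) for $i-1$. In the positive outcome, halve the weights of the edges meeting both $Y_0$ and $Y_1$. These edges are irregular, so the resulting family is $(i-1)$-ready. Its weight is at most $w(Q')/2$, so (3) for $i-1$ applies again.

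*Step 3: states and their potential.* Put

$$b=b_{21L},\qquad\gamma=4b,\qquad\beta=8S\gamma,\qquad\alpha=8S\beta,\qquad\theta=D^{-16}.$$

The algorithm maintains a set $Y\subseteq V_j$ of *marked* items and a set $R\subseteq V_0$ of *closed* items. Both are initially empty and only grow. They divide the current edges into three classes:

- $\mathcal C$, the edges meeting $R$;
- $\mathcal M$, the edges missing $R\cup(V_j\setminus Y)$;
- $\mathcal A$, all other edges.

An item $v\in V_0$ is *ripe* if $\deg_{\mathcal A}(v)>0$ and, for some $u\in V_j$, the regular edges of $\mathcal A$ that contain $v$ and avoid $u$ have total weight at most $\delta\deg_{\mathcal A}(v)$. To *close* $v$, double the weights of these edges, which makes them paid, and add $v$ to $R$. At the start, and after every test, we close ripe items one at a time until none is left.

It follows that unpaid edges of $\mathcal C$ that have the same handle and miss $Y$ have the same item in $V_j$. So, as long as $|Y|<\Gamma=2^{21L}$, both $\mathcal C$ and $\mathcal M$ are $21L$-ready. The nonempty sets $B_t$ are the singletons of $Y$ and the set $V_j\setminus Y$.

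For a family $Q$, let $\Psi(Q)=\sum w(e)w(e')$, summed over the ordered pairs of regular edges of $Q$ with the same handle and different items in $V_j$. Put $\langle Q\rangle=\sqrt{\Psi(Q)}/\delta$. This quantity is monotone, and $\langle Q\rangle\le\|Q\|/\delta$. An item $v\in V_0$ that is not ripe contributes at least $\delta^2\deg_{\mathcal A}(v)^2$ to $\Psi(\mathcal A)$. Thus, when no item is ripe,

$$\|\mathcal A\|\le\langle\mathcal A\rangle.\tag{4}$$

With $\mu_k=\lambda(1+\delta+k\delta/S)\le2$, define

$$\Phi_k=\mu_kw(\mathcal A)+\lambda w(\mathcal M)+\lambda w(\mathcal C)+k\big(\alpha\langle\mathcal A\rangle+\beta\|\mathcal M\|+\gamma\|\mathcal C\|\big).$$

Closing an item increases the weight that moves from $\mathcal A$ to $\mathcal C$ by a factor of at most $1+\delta$. The sum of the first three terms therefore does not increase, and neither do $\langle\mathcal A\rangle$ and $\|\mathcal M\|$. Consequently, any sequence of closings raises $\Phi_k$ by at most

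$$S\gamma\big(2\|\mathcal A\|+\|\mathcal M\|\big),\tag{5}$$

where the norms are taken before the sequence. After the initial closings,

$$\Phi_k\le\lambda_jw(P)+S(\alpha/\delta+2\gamma)\|P\|\le\lambda_jw(P)+A_j\|P\|.$$

Here we used $S(\alpha/\delta+2\gamma)\le D^{10}b$ and $b\le D^{63L}A_{j-1}$.

It remains to prove that $k$ tests suffice from any state with no ripe item, $\Phi_k\le2^k$ and $|Y|\le2d^2(S-k)/\theta$. We use induction on $k$. For $k=0$ at most one edge remains.

*Step 4: choosing the test.* Let $k\ge1$, $W=w(\mathcal A)$ and $z=\langle\mathcal A\rangle$. For $u\in V_j$, let $\Psi_u$ be the contribution to $\Psi(\mathcal A)$ of the pairs whose first edge contains $u$. Mark every $u\in V_j$ with

$$\deg_{\mathcal A}(u)>\theta W/d\qquad\text{or}\qquad\Psi_u>\theta\,\Psi(\mathcal A).$$

This marks at most $2d^2/\theta$ items. The new set $Y'$ meets the size condition for $k-1$, and in particular $|Y'|<\Gamma$. Let $\mathcal A',\mathcal M',\mathcal C$ be the new classes. By (4), $\|\mathcal M'\|\le\|\mathcal M\|+z$.

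Write the contributions of the three classes to $\Phi_{k-1}$ as

$$\begin{aligned}f(Q)&=\mu_{k-1}w(Q)+(k-1)\alpha\langle Q\rangle,\\ g(Q)&=\lambda w(Q)+(k-1)\beta\|Q\|,\\ h(Q)&=\lambda w(Q)+(k-1)\gamma\|Q\|.\end{aligned}$$

Since $S\beta=\alpha/8$, we have

$$f(\mathcal A')+g(\mathcal M')+h(\mathcal C)\le2^k-G,\qquad G=\frac{\delta W}{S}+\frac78\alpha z+\beta\|\mathcal M\|+\gamma\|\mathcal C\|.\tag{6}$$

By (4) and (5), the closings after the next test cost at most $S\gamma(3z+\|\mathcal M\|)\le G/4$. It is therefore enough that each outcome either is solvable in $k-1$ tests by (3), or has $\Phi_{k-1}\le2^{k-1}-G/4$ before closing.

*Case 1: $h(\mathcal C)$ or $g(\mathcal M')$ is at least $(2^k-G)/2$.* Let $Q$ be that class, and apply Step 1 using (3). If $N=Q$, the other outcome has potential at most $(2^k-G)/2$. Otherwise, by (2) and (6), its potential is at most

$$2^{k-1}-G+2b\|Q\|\le2^{k-1}-G/2 .$$

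*Case 2: both are smaller than $(2^k-G)/2$.* Form $T\subseteq V_j\setminus Y'$ by including each item independently with probability $q$. Let $\mathcal A^+$ be the edges of $\mathcal A'$ meeting $T$, and $\mathcal A^-$ the others. The outcomes of the test $T\cup R$ are $\mathcal A^+\cup\mathcal C$ and $\mathcal A^-\cup\mathcal M'$. Put

$$f^+=\mu_{k-1}\,\mathbb E\,w(\mathcal A^+)+(k-1)\alpha q\langle\mathcal A'\rangle,\qquad f^-=f(\mathcal A')-f^+.$$

As $q$ runs from $0$ to $1$, the number $f^+$ moves continuously from $0$ to $f(\mathcal A')$. By (6), we can fix $q$ so that both $f^++h(\mathcal C)$ and $f^-+g(\mathcal M')$ are at most $(2^k-G)/2$.

Each pair counted by $\Psi$ involves two distinct items of $V_j$. Hence

$$\mathbb E\,\Psi(\mathcal A^+)=q^2\Psi(\mathcal A'),\qquad\mathbb E\,\Psi(\mathcal A^-)=(1-q)^2\Psi(\mathcal A').$$

We use the following consequence of the Efron–Stein inequality [11]. If changing the $u$-th of several independent variables changes a function by at most $a_u$, then the function has variance at most $\frac14\sum_ua_u^2$.

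Changing the decision on $u$ changes $w(\mathcal A^+)$ by at most $\deg_{\mathcal A}(u)$, and $\Psi(\mathcal A^\pm)$ by at most $2\Psi_u$. Since $u$ is unmarked, the variances are at most $\theta W^2/4$ and $\theta\Psi(\mathcal A)^2$, respectively. By Chebyshev's inequality, the following hold together with probability at least $1/4$:

$$|w(\mathcal A^+)-\mathbb E\,w(\mathcal A^+)|\le\sqrt\theta\,W,$$

$$\langle\mathcal A^+\rangle\le q\langle\mathcal A'\rangle+2\theta^{1/4}z,\qquad\langle\mathcal A^-\rangle\le(1-q)\langle\mathcal A'\rangle+2\theta^{1/4}z.$$

Fix such a set $T$. As $\theta^{1/4}\le\delta/(16S)$,

$$f(\mathcal A^\pm)\le f^\pm+2\sqrt\theta\,W+2S\alpha\theta^{1/4}z\le f^\pm+G/4 .$$

Both outcomes have potential at most $2^{k-1}-G/4$. This completes the induction on $k$, and with it the proof of (1). ∎

### C. Framed families

We now fix weights that meet the requirements of Lemma 5 at a small total cost. Give each item a *coarse* color out of $D^{25}$ and a *fine* color out of $D^{25d}$, all uniformly and independently. Let $\nu(e)$ be $|e|$ minus the number of coarse colors on $e$. Put $w(e)=D^{22\nu(e)}$, multiplied by $D^{22d}$ if two items of $e$ have the same fine color. Then $1\le w(e)\le D^{44d}$. Exposing the colors one item at a time gives

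$$\mathbb E\,w(e)\le(1+dD^{-3})^d(1+d^2D^{-3d})\le\exp(2\delta).$$

So, for any prescribed set $K\subseteq V$, we can fix the colorings with

$$\sum_{e\in E}2^{|e\cap K|}w(e)\le\exp(2\delta)\sum_{e\in E}2^{|e\cap K|}.\tag{7}$$

Call $P\subseteq E$ *well framed* if it has a frame with $r$ parts such that $w(e)\ge D^{22(|e|-r)}$ for all $e\in P$. Partite families are well framed. So is any family with a frame whose parts are monochromatic in the coarse coloring, since then $|e|-r\le\nu(e)$. Put $\tau=D^{-140dL}$.

**Lemma 6.** Let $P$ be well framed and $k\le S$. Let $U$ be a set of items, each lying in at most $\tau2^k$ edges of $P$, and let $Z$ be the edges of $P$ missing $U$. If

$$\exp((2d+6)\delta)\,\big(w(P\setminus Z)+\zeta(Z)\big)\le2^k,$$

then $c(P)\le k$.

**Proof:** We may assume that $P\ne Z$, so $\tau2^k\ge1$. Define $s$ by $2^s=\delta D^{-25d}2^k$, and put $w'=\exp((2d+2)\delta)w$. Each item of $U$ has $w'$-degree at most $D^{45d}\tau2^k\le\delta2^s$. Apply Lemma 3 to $w'$ and the fine coloring.

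For the layer $P_t$ take $V_0=X_t$. The weights $w$ satisfy the conditions of Lemma 5, because $X_t$ has a single fine color. Moreover,

$$\|P_t\|^2\le D^{45d}\tau2^k\cdot d\,2^s\le\big(\delta D^{-65dL}2^s\big)^2 .$$

Thus $\exp(2d\delta)w(P_t)+D^{65dL}\|P_t\|\le(\exp(-2\delta)+\delta)2^s\le2^s$, and $c(P_t)\le s$. Finally,

$$m2^s+\zeta(Z)\le\exp((2d+4)\delta)\,w(P\setminus Z)+\delta2^k+\zeta(Z)\le2^k,$$

so Lemma 1 applies. ∎

**Lemma 7.** If $P$ is well framed, $k\ge S$ and $\exp((2d+10)\delta)\,w(P)\le2^k$, then $c(P)\le k$.

**Proof:** Put $w'=\exp((2d+8)\delta)w$. By Lemma 4 with no layers and $s=S$, it suffices to show that $c(N)\le S$ for every $N\subseteq P$ with $w'(N)\le2^S$.

Let $U$ be the items lying in at most $\tau2^S$ edges of $N$. There are at most $d/\tau$ other items, so at most $(2d/\tau)^d$ edges of $N$ miss $U$. By Lemma 2, the family $Z$ of these edges has $\zeta(Z)\le(4d/\tau)^d\le\delta2^S/2$. Hence Lemma 6 applies with $k=S$. ∎

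**Proof of Theorem 2:** Fix the colorings so that (7) holds with $K=\emptyset$, and apply Lemma 7 to $E$ with $k=k_\varepsilon$. ∎

### D. General set-systems

For an arbitrary set-system we build a frame, one part at a time. An item of large degree becomes a part by itself. This is the only step that pays a factor of two for rounding.

**Proof of Theorem 1:** If $|E|<1/\eta$, every item that lies in an edge is popular, and Lemma 2 gives the result. So assume that $|E|\ge1/\eta$, and fix colorings satisfying (7). Put $\rho=D^{-28}$ and $t_i=2d+10+6(d-i)$. Note that

$$\eta\le\tau\rho^d\qquad\text{and}\qquad\rho^d|E|\ge1/\tau\ge D^{48d}.\tag{8}$$

An *$i$-configuration* consists of a family $P\subseteq E$, disjoint sets $V_1,\dots,V_i$, and a set $F\subseteq V_1\cup\dots\cup V_i$. We require that each $V_a$ is monochromatic in the coarse coloring and meets every edge of $P$, and that every edge of $P$ contains $F$. Put $w_F(e)=2^{|(e\cap K)\setminus F|}w(e)$. We prove, by downward induction on $i\le d$, that

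$$2^k\ge\rho^i|E|\ \text{ and }\ \exp(t_i\delta)\,w_F(P)\le2^k\quad\Longrightarrow\quad c(P)\le k.\tag{9}$$

The theorem follows from the case $i=0$ and (7), because $\exp((t_0+2)\delta)\le1+\varepsilon$.

*The framed case.* Suppose that $V_1,\dots,V_i$ is a frame of $P$. We show that the weaker conditions $2^k\ge\rho^d|E|$ and $\exp(t_d\delta)w_F(P)\le2^k$ suffice. For $k\ge S$ this is Lemma 7. For $k<S$, use Lemma 6 with $U=V\setminus K$. By (8), each item of $U$ lies in at most $\eta|E|\le\tau2^k$ edges. The family $Z$ of edges missing $U$ lies inside $K$, so Lemma 2, applied after deleting $F$, gives $\zeta(Z)\le w_F(Z)$. The hypothesis of Lemma 6 follows.

When $i=d$ the sets always form a frame, so (9) holds for $i=d$.

*The inductive step.* Let $i<d$. Put $w'=\exp(t_{i+1}\delta)w_F\le D^{45d}$, and define $s$ by $2^s=\delta D^{-25}2^{k-1}$. Then $\delta2^{s-1}\ge\rho^{i+1}|E|$. We form layers from the items outside $V_1\cup\dots\cup V_i$ in two rounds.

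First, while some such item has $w'$-degree greater than $\delta2^s$ among the remaining edges, take one of largest degree, say $u$, and remove its edges as a layer $P_u$. The item $u$ lies in more than $\rho^d|E|/D^{45d}\ge\eta|E|$ edges, so $u\in K$. Adding $u$ to $F$ therefore halves the weights on $P_u$.

Let $k_u$ be the least integer with $2^{k_u}\ge w'(P_u)/2$. By (9) for $i+1$, with $V_{i+1}=\{u\}$ and $F\cup\{u\}$, we have $c(P_u)\le k_u$. The numbers $k_u$ are non-increasing, and $2^{k_u}\le w'(P_u)$. Merge the layers with $k_u<s$ into consecutive groups with $\sum2^{k_u}=2^s$, allowing the last group to be smaller. By Lemma 1, each group is a layer solvable in $s$ tests.

Second, apply Lemma 3, with $w'$ and the coarse coloring, to the remaining edges and the remaining items outside $V_1\cup\dots\cup V_i$. Each new layer is solvable in $s$ tests, by (9) for $i+1$ with $V_{i+1}=X_t$.

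The tail $Z$ has frame $V_1,\dots,V_i$. By the framed case, $c(N)\le s$ for every $N\subseteq Z$ with $w'(N)\le2^s$. The sum required in Lemma 4 is at most

$$\exp(2\delta)\,w'(P)+(D^{25}+1)2^s\le(\exp(-4\delta)+\delta)2^k\le(1-\delta)2^k .$$

By (8), Lemma 4 applies and gives (9). ∎

### E. Graphs

For graphs, Theorems 1 and 2 together remove both of their structural assumptions.

**Theorem 3.** For every $0<\varepsilon\le1$ there is an $m_0$ such that every graph with at least $m_0$ edges satisfies $c(E)\le k_\varepsilon$.

**Proof:** Let $d=2$, let $m=|E|$ be large, and put $k=k_\varepsilon$. Give every edge weight $1+\delta$. Below, Theorems 1 and 2 are used with $\delta$ in place of $\varepsilon$.

Properly color the vertices of degree at most $m^{1/3}$ with at most $m^{1/3}+1$ colors, and apply Lemma 3 to them with $s=\lfloor k/2\rfloor$. Each layer is bipartite, since each $X_t$ is an independent set. It is solvable in $s$ tests, by Lemma 2 if it has at most $2^{s-2}$ edges and by Theorem 2 otherwise. Put $s'=\lfloor0.9k\rfloor$ and merge consecutive layers in groups of $2^{s'-s}$, the last group possibly smaller. By Lemma 1, each group is solvable in $s'$ tests.

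The tail spans at most $2m^{2/3}$ vertices, so its degrees are $o(2^{s'})$. Consider a subfamily of the tail of weight at most $2^{s'}$. Either it has at most $2^{s'-2}$ edges, or it has no popular item. It is therefore solvable in $s'$ tests, by Lemma 2 or Theorem 1. The sum required in Lemma 4 is at most $\exp(3\delta)m+o(m)\le(1-\delta)2^k$, and the theorem follows. ∎

## IV. Adaptive Lower Bounds

We now show that neither the charge for popular items nor the popularity threshold can be improved by much. Both constructions start from the instance of [1], the family of all subsets of a set that omit exactly one item.

**Claim 3.** For $1\le p<d$ there are arbitrarily large set-systems with edges of size $d$, each containing exactly $p$ popular items, such that $c(E)\ge\log|E|+p-\log(p+1)$.

**Proof:** Take a set $K$ of size $p+1$ and $n\ge1/\eta$ blocks of size $d-p$, all disjoint. The edges are the sets $(K\setminus\{u\})\cup B$, where $u\in K$ and $B$ is a block. The popular items are exactly those of $K$.

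An adversary keeps a nonempty set of $a$ choices of $u$ and a nonempty set of $b$ blocks, all combinations of which are consistent with its answers. While $a\ge2$, it answers positively to any test meeting $K$, which eliminates at most one choice of $u$. In every other case the outcome depends only on the block, and the adversary keeps at least half of the blocks. Each test lowers $a-1+\log b$ by at most one, so $c(E)\ge p+\log n$. Since $|E|=(p+1)n$, the claim follows. ∎

**Claim 4.** For every $d$ there is a set-system with edges of size $d$, in which every item lies in less than a $2^{-d}$ fraction of the edges, such that $c(E)>\log|E|+d/4-\log(d+1)$.

**Proof:** Take $2^d$ disjoint sets of size $d+1$, and let $E$ consist of all their $d$-subsets. Then $|E|=(d+1)2^d$, and every item lies in $d$ edges. Suppose that $t=\lfloor5d/4\rfloor$ tests suffice, and pad every run to exactly $t$ tests.

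Fix one of the $(d+1)$-sets. As long as at least two of its edges remain possible, answer positively exactly when the test meets this set. A positive answer eliminates at most one of its edges, and a negative answer eliminates none. Hence one of its edges has an answer sequence with at least $d$ positive entries.

Distinct edges have distinct answer sequences, and $t-d\le t/5$. With $h_2$ denoting binary entropy, we get

$$2^d\le\sum_{i\le t/5}\binom ti\le2^{t\,h_2(1/5)}<2^{0.91d},$$

a contradiction. Thus $c(E)>5d/4$. ∎

## V. Concluding Remarks

When no item is popular, adaptive pooled tests match unrestricted yes/no questions to within one test, whatever the structure of the set-system. In general, the additive term in the number of tests is bounded by the number of popular items in an edge, up to rounding.

The constants in $\eta$ are large and have not been optimized, and we make no claim about the time needed to compute the tests. For fixed $\varepsilon$, the best possible value of $\log(1/\eta)$ lies between $\Omega(d)$ and $O(d\log^2d)$, and we leave its exact order open. Our bounds also leave two possible values of $c(E)$ when $|E|$ is at or just below a power of two. For bipartite graphs they therefore give the Chang–Hwang conjecture only for large graphs outside that range.
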